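# Rao-Blackwellised parallel MCMC with unconstrained Student-t adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Schwedes and Calderhead (2021) showed that adaptive Rao-Blackwellised multiple proposal MCMC is asymptotically unbiased, provided that the adapted mean and covariance stay in a bounded set. We remove this hypothesis for their Student-t independence kernel, without changing the algorithm. Our result covers densities comparable to $V^{-\beta}$ with $V$ convex and $\beta>d+2$, which range from all log-concave targets to polynomial tails arbitrarily close to infinite variance. It also covers locally regular targets with finite moments of all orders. In every dimension and from every initial state, the adapted parameters converge almost surely, and a strong law holds for every integrable function. If the target's tails are no heavier than the proposal's, every square-integrable function satisfies a central limit theorem, with the variance of the sampler that knows the true mean and covariance.

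## 1 Introduction

Multiple proposal MCMC (Calderhead, 2014) evaluates the target at $N$ proposed points in parallel. Averaging over all of these points with suitable weights, as in Tjelmeland (2004), gives a Rao-Blackwellised estimator. Schwedes and Calderhead (2021) use the same weighted averages to learn the mean and covariance of the proposal, and call the resulting method ARB-MP-MCMC.

Their main result, Theorem 4.1, states that the estimator is asymptotically unbiased if the adaptation parameter is bounded. In particular, it requires $c_1I_d\le\Sigma_k\le c_2I_d$ at every iteration. The recursion that defines $\Sigma_k$ enforces neither inequality. During a long run of rejections the covariance shrinks towards zero, while a long stay at an outlying point inflates it. The theorem therefore leaves open whether the unmodified algorithm converges.

In this paper we answer this question for the Student-t independence kernel and two broad classes of targets. Boundedness of the parameters becomes a conclusion, and asymptotic unbiasedness is strengthened to a strong law and a central limit theorem. The stability result allows targets with heavier tails than the proposal, for which the importance weights are unbounded at every parameter value.

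Section 2 recalls the algorithm, and Section 3 states the result and relates it to earlier work. Section 4 gives examples and shows that some condition on the target is needed. The main proofs are in the Appendix.

## 2 Adaptive Rao-Blackwellised MP-MCMC

### 2.1 The algorithm

Let $\pi$ be a probability density on $\mathbb R^d$. We use the same symbol for a density and its measure. Fix $\nu>2$ and put $h=\nu+d$. For $\Upsilon=(\mu,\Sigma)$ with $\Sigma$ positive definite, define

$$\rho_\Upsilon(x)=\Big(1+\frac{(x-\mu)^T\Sigma^{-1}(x-\mu)}{\nu-2}\Big)^{1/2},\qquad q_\Upsilon=\frac{c_{\nu,d}\,\rho_\Upsilon^{-h}}{(\det\Sigma)^{1/2}},\qquad w_\Upsilon=\frac{\pi}{q_\Upsilon}.$$

Thus $q_\Upsilon$ is the Student-t density with mean $\mu$ and covariance $\Sigma$. A subscript $k$ stands for $\Upsilon_k=(\mu_k,\Sigma_k)$. Algorithm 3 of Schwedes and Calderhead (2021), with their updates (13)–(14) and this independence kernel, reads as follows.

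**Algorithm 1 (ARB-MP-MCMC).** Choose $N\ge1$, a point $X_1$ with $\pi(X_1)>0$, and $\Upsilon_1$. For $k=1,2,\dots$:

1. Set $Y_{k,0}=X_k$ and draw $Y_{k,1},\dots,Y_{k,N}$ independently from $q_k$.
2. Compute $\omega_{k,i}=w_k(Y_{k,i})/\sum_{j=0}^Nw_k(Y_{k,j})$ and set $\eta_k=\sum_{i=0}^N\omega_{k,i}\delta_{Y_{k,i}}$.
3. Draw $I_k$ with probabilities $\omega_{k,\cdot}$ and set $X_{k+1}=Y_{k,I_k}$.
4. Update
$$(k+1)\mu_{k+1}=k\mu_k+\int y\,\eta_k(dy),$$
$$(k+1)\Sigma_{k+1}=k\Sigma_k+\int(y-\mu_{k+1})(y-\mu_{k+1})^T\eta_k(dy).$$

The estimator of $\pi(f)$ is $\hat\mu_n^{(f)}=n^{-1}\sum_{k=1}^n\eta_k(f)$.

### 2.2 The transition kernel

The state space is $\{\pi>0\}$. For fixed $\Upsilon$, which we suppress, steps 1–3 define the kernel

$$P(x,dy)=N\,\mathbb E\Big[\frac1{w(x)+w(y)+\sum_{i=2}^Nw(Y_i)}\Big]\pi(y)\,dy+(1-\alpha(x))\,\delta_x(dy).$$

Here $Y_i\sim q$ are independent and $\alpha(x)$ is the probability of moving. The expectation is symmetric in $x$ and $y$, so $P$ is $\pi$-reversible. Write $P'$ for the first term, and let

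$$a(t)=\int\min\{q(y),\pi(y)/t\}\,dy,\qquad t>0.$$

**Lemma 2.1.** *The following bounds hold:*

$$P'(x,dy)\le N\min\{q(y),\pi(y)/w(x)\}\,dy,\tag{1}$$
$$P'(x,dy)\ge\frac{N\pi(y)\,dy}{w(x)+w(y)+N-1},\qquad \alpha(x)\ge\tfrac12a(w(x)),\tag{2}$$
$$P'(x,dy)\ge2^{-N}\min\{q(y),\pi(y)/W\}\,dy\quad\text{if }w(x)\le W\text{ and }q(w\le W)\ge\tfrac12.\tag{3}$$

*If $|\log(q_\Upsilon/q_{\Upsilon'})|\le\Delta$ everywhere, then the two laws of the proposals and the selected index, given the current state, have density ratio between $e^{-(N+2)\Delta}$ and $e^{(N+2)\Delta}$.*

*Proof.* For (1), drop terms from the denominator. The first part of (2) follows from Jensen's inequality and $q(w)=1$. The second follows from $\alpha(x)\ge\mathbb E[w(Y_1)/(w(x)+w(Y_1))]$. For (3), restrict to the event that $w(Y_i)\le W$ for all $i\ge2$. Finally, each proposal density changes by a factor at most $e^\Delta$, and each selection probability by a factor at most $e^{2\Delta}$. □

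Let $\mathcal F_k$ be the history before iteration $k$. Given $\mathcal F_k$, both $\eta_k(f)$ and $f(X_{k+1})$ have mean $P_kf(X_k)$.

## 3 Convergence without bounded parameters

### 3.1 Intuition

Time spent far from $\mu_k$, measured in units of $\Sigma_k$, increases $\log\det(k\Sigma_k)$. An upper bound on the covariance therefore limits that time. On the other hand, if the proposal is very thin in some direction, much more target mass lies along that direction than near $\mu_k$. The chain then spends most of its time far from $\mu_k$. Together these facts rule out collapse.

The upper bound needs a separate argument, because the chain can remain at an outlying point while the proposal changes substantially. We obtain it from convexity for one class of targets, and from an explicit supermartingale for the other.

### 3.2 Relation to earlier work

The kernel $P$ is also known as iterated sampling importance resampling. The first bound in (2) is the minorisation familiar from Andrieu et al. (2018).

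The established theory of adaptive independence samplers controls the weights uniformly over the adaptation. Andrieu and Moulines (2006) and Giordani and Kohn (2010) include a fixed defensive component in the proposal. Holden et al. (2009) impose a strong Doeblin condition, and Liu et al. (2024) bound the weights over the whole proposal family.

Other results assume stability. Naesseth et al. (2020, Proposition 1) adapt the same type of kernel by stochastic gradients and assume bounded iterates. Chotard (2026) relaxes compactness to boundedness in probability of the states and parameters, which must then be verified. For the random walk algorithm of Haario et al. (2001), Saksman and Vihola (2010) remove the upper bound for super-exponential targets with regular contours, and Vihola (2011) studies removal of the lower bound.

We borrow several tools:

- the martingale decomposition of Andrieu and Moulines (2006);
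- bounded solutions of the Poisson equation for functions supported on small sets (Nummelin, 1984);
- the log-determinant estimate of stochastic regression (Lai and Wei, 1982);
- the strategy of first proving slow growth of the parameters (Saksman and Vihola, 2010).

The supermartingale in Appendix A.4 was suggested by the exact transition probabilities of the independence Metropolis sampler (Smith and Tierney, 1996).

### 3.3 Stability and limit theorems

Either of two assumptions will suffice.

**Assumption A (Convexity).** *There are $\beta>d+2$, $C<\infty$ and a convex function $V:\mathbb R^d\to(0,\infty]$ such that $C^{-1}V^{-\beta}\le\pi\le CV^{-\beta}$.*

Densities of the form $V^{-\beta}$ define convex measures in the sense of Borell (1975). The bounded factor is only required to be measurable, so $\pi$ may be discontinuous and multimodal.

**Assumption B (Local regularity).** *The density $\pi$ is positive and has finite moments of all orders. There is $b\ge1$ such that $\pi(y)\ge e^{-b}\pi(x)$ whenever $|y-x|\le(2+|x|)^{-b}$.*

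Let $\Upsilon_*$ consist of the mean and covariance of $\pi$. A subscript $*$ refers to this parameter.

**Theorem 3.1.** *Let $d,N\ge1$ and $\nu>2$, and suppose that Assumption A or B holds. For every initialisation of Algorithm 1:*

*(i) $\Upsilon_n\to\Upsilon_*$ almost surely.*

*(ii) For every real-valued $f$ with $\pi(|f|)<\infty$, we have $\hat\mu_n^{(f)}\to\pi(f)$ almost surely. In particular, $\hat\mu_n^{(f)}$ is asymptotically unbiased for bounded $f$.*

*(iii) Suppose also that $W_*=\sup\pi/q_*<\infty$. For every real-valued $f$ with $\pi(f^2)<\infty$,*

$$\sqrt n\,\big(\hat\mu_n^{(f)}-\pi(f)\big)\Rightarrow\mathcal N(0,\sigma_N^2(f)),$$

*where, with $f_0=f-\pi(f)$,*

$$\sigma_N^2(f)=\pi(f_0P_*f_0)+2\sum_{j\ge2}\pi(f_0P_*^jf_0)\le\frac{4W_*}{N}\operatorname{Var}_\pi(f).$$

*This is also the asymptotic variance of the non-adaptive estimator with parameter $\Upsilon_*$.*

*Proof.* See Appendices A.5–A.7. □

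The condition in (iii) is automatic under Assumption B, and under Assumption A when $\beta\ge\nu+d$. The range $\beta>d+2$ cannot be enlarged in (i), since a density proportional to $(1+|x|)^{-d-2}$ has no finite covariance.

The main step is the following proposition, in which

$$\bar\eta_n=\frac1n\Big(\mathcal N(\mu_1,\Sigma_1)+\sum_{k<n}\eta_k\Big).$$

A bound $n^{o(1)}$ means $O(n^\varepsilon)$ for every $\varepsilon>0$.

**Proposition 3.2.** *Under Assumption A or B there is $p>2$ such that, almost surely,*

$$\bar\eta_n(|x|^p)\le n^{o(1)}\qquad\text{and}\qquad\sup_x\frac{\rho_n(x)}{1+|x|}\le n^{o(1)}.$$

*Proof.* See Appendices A.3 and A.4. □

## 4 Examples

### 4.1 Targets covered

Every log-concave density satisfies Assumption A for every $\beta>d+2$, with $V=\pi^{-1/\beta}$. All three conclusions therefore hold for such targets, with or without convex constraints. This includes the Bayesian logistic regression posteriors studied by Schwedes and Calderhead (2021).

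Assumption A also covers finite mixtures of multivariate Student-t densities with more than two degrees of freedom. Assumption B covers finite Gaussian mixtures. It further covers posteriors with a Gaussian prior and a bounded positive likelihood whose logarithm has a gradient of polynomial growth.

### 4.2 A target for which the proposal collapses

The boundedness hypothesis cannot simply be deleted from the original theorem. Let $\pi$ be uniform on

$$D=\{x\in\mathbb R^2:0\le x_1\le1,\ |x_2|\le x_1^4\},$$

and take $X_1=\mu_1=0$ and $\Sigma_1=I_2$. As long as all proposals miss $D$, we have $\mu_k=0$ and $\Sigma_k=I_2/k$. With $s=\min\{h/2,9/4\}>2$,

$$q_k(D)\le Ck\int_0^1x^4(kx^2)^{-s}\,dx\le C'k^{1-s}.$$

These probabilities are summable and each is less than one. Hence, with probability $p_0>0$, we have $\eta_k=\delta_0$ for all $k$. For $f(x)=\min\{1,|x|/r\}$ with $r$ small enough, $\mathbb E\hat\mu_n^{(f)}\le1-p_0<\pi(f)$ for every $n$.

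This example uses a special starting point. It does not show that Assumptions A and B are the weakest possible.

## 5 Conclusions

With the Student-t independence kernel, ARB-MP-MCMC stabilises itself for a large range of targets, without truncation, regularisation or a defensive mixture. When the limiting weights are bounded, learning the parameters has no first-order cost, and the asymptotic variance is $O(1/N)$. We have not treated the Gaussian and random walk kernels of Schwedes and Calderhead (2021), or targets with infinite variance.

## Appendix A: Proofs

The constants $c,C>0$ are deterministic and may change from line to line. They may depend on $d,N,\nu,\pi$, the initialisation and fixed exponents. The symbols $O$ and $o$ are pathwise, and their constants may be random.

Put $v_k=(\det\Sigma_k)^{1/2}$. *Standardised coordinates* at time $k$ are given by $x\mapsto\Sigma_k^{-1/2}(x-\mu_k)$. The law of $\rho_\Upsilon$ under $q_\Upsilon$ does not depend on $\Upsilon$, and $q_\Upsilon(\rho_\Upsilon>t)\le Ct^{-\nu}$.

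### A.1 The parameter recursion

Define

$$\lambda_k=\log\big(1+\eta_k(\rho_k^2)/k\big)\ge\log(1+1/k),\qquad\Lambda_n=\sum_{k<n}\lambda_k.$$

**Lemma A.1.**

*(a) The measure $\bar\eta_n$ has mean $\mu_n$ and covariance between $\Sigma_n$ and $2\Sigma_n$. In particular, $\bar\eta_n(\rho_n^2)\le C$.*

*(b) For $k\le n$, we have $\rho_n\le C(n/k)^{1/2}\rho_k$.*

*(c) Everywhere on $\mathbb R^d$, $|\log(\rho_{k+1}/\rho_k)|+|\log(q_{k+1}/q_k)|\le C\lambda_k$.*

*(d) For $n\ge2$, we have $\Lambda_n\le C\log\big(n\,\bar\eta_n(1+|x|^2)\big)$.*

*Proof.* Let $A_k=(k+1)\Sigma_{k+1}-k\Sigma_k\ge0$. The statement about the mean is immediate. Since $k(\mu_{k+1}-\mu_k)=\int(y-\mu_{k+1})\,\eta_k(dy)$, the usual covariance update and Jensen's inequality give

$$n\operatorname{Cov}(\bar\eta_n)-n\Sigma_n=\sum_{k<n}k(\mu_{k+1}-\mu_k)(\mu_{k+1}-\mu_k)^T\le\sum_{k<n}\frac{A_k}k.\tag{4}$$

This proves (a). For (b), use the triangle inequality, $k\Sigma_k\le n\Sigma_n$, and $\rho_n(\mu_k)^2\le\bar\eta_k(\rho_n^2)\le Cn/k$.

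For (c), work in standardised coordinates at time $k$. Let $s=\eta_k(|x|^2)$ and $\tau=(1+s)/k$. Then $s/4\le\operatorname{tr}A_k\le s$ and $|\mu_{k+1}|\le\tau$, and the eigenvalues of $\Sigma_{k+1}$ lie in $[(1+\tau)^{-1},1+\tau]$. As $\lambda_k$ is comparable to $\log(1+\tau)$, (c) follows. Moreover,

$$\frac{\det((k+1)\Sigma_{k+1})}{\det(k\Sigma_k)}\ge1+\frac s{4k}.$$

Thus $\lambda_k$ is at most $C/k$ plus $C$ times the logarithm of this ratio. Summing and using (a) proves (d). □

### A.2 Equilibrium over short windows

For $n$ a power of two, divide the block $J_n=\{n,\dots,2n-1\}$ into windows of length $\lceil\sqrt n\rceil$, the last possibly shorter. Let $k^\circ$ be the start of the window containing $k$. For a window start $j\in J_n$, put

$$W_j=\sup\{t>0:a_j(t)\ge n^{-1/10}\},\qquad S_j=\{0<w_j\le W_j\},$$

with $\sup\emptyset=0$. If $\pi(S_j)=0$, redefine $S_j=\emptyset$ and set $\pi(\cdot\mid S_j)=0$.

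When $W_j>0$, continuity gives $q_j(w_j>W_j)\le a_j(W_j)=n^{-1/10}$. Hence $ta_j(t)\le\pi(S_j)+tn^{-1/10}$, and

$$a_j(t)\ge2n^{-1/10}\quad\Longrightarrow\quad W_j\ge t\ \text{ and }\ \pi(S_j)\ge\tfrac12ta_j(t).\tag{5}$$

**Lemma A.2.** *For each window start $j$, let $f_j$ be an $\mathcal F_j$-measurable function that vanishes outside $S_j$ and satisfies $|f_j|\le1$. Almost surely,*

$$\max_{m\in J_n}\Big|\sum_{k=n}^m\big(\eta_k(f_{k^\circ})-\eta_k(S_{k^\circ})\,\pi(f_{k^\circ}\mid S_{k^\circ})\big)\Big|=O\big(n^{2/3}(1+\Lambda_{2n})\big).$$

*Proof.* Let $n$ be large and $S_j\ne\emptyset$. By (3), there is a probability measure $\gamma$ such that $P_j(x,\cdot)\ge\epsilon\gamma$ for $x\in S_j$, where $\epsilon=2^{-N}n^{-1/10}$. The nonnegative kernel $Q=P_j-\epsilon1_{S_j}\otimes\gamma$ satisfies $Q1=1-\epsilon1_{S_j}$. Therefore $\sum_{i\ge0}Q^i1_{S_j}\le1/\epsilon$.

Put $\bar f=f_j-\pi(f_j\mid S_j)1_{S_j}$ and $g=\sum_{i\ge0}Q^i\bar f$. Then $|g|\le2/\epsilon$ and

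$$g-P_jg=\bar f-\epsilon\gamma(g)1_{S_j}.$$

Integration against $\pi$ shows that $\gamma(g)=0$. For $k^\circ=j$ we can therefore write

$$\eta_k(\bar f)=D_k+\big[P_jg(X_k)-P_jg(X_{k+1})\big]+(P_k-P_j)g(X_k),$$

where $D_k=\eta_k(\bar f)+P_jg(X_{k+1})-P_kg(X_k)$ is a martingale difference bounded by $Cn^{1/10}$.

The brackets telescope within each window and contribute $O(n^{3/5})$ over the block. By Lemmas 2.1 and A.1(c), the last term is at most $Cn^{1/10}(\Lambda_k-\Lambda_j)$ in absolute value. It thus contributes $O(n^{3/5}\Lambda_{2n})$. By Azuma's inequality, some partial sum of the $D_k$ exceeds $n^{2/3}$ in absolute value with probability at most $2n\exp(-cn^{2/15})$. The Borel–Cantelli lemma completes the proof. □

**Lemma A.3.** *For $1\le H\le n^{1/4}$,*

$$\sum_{k\in J_n}\eta_k(\rho_{k^\circ}>H)\le Cn\Lambda_{2n}/H^2.$$

*Proof.* At most $2\sqrt n\,\Lambda_{2n}$ indices in $J_n$ have $\Lambda_k-\Lambda_{k^\circ}>1$. For the others, $\rho_{k^\circ}\le C\rho_k$. The summand is then at most $\min\{1,C\eta_k(\rho_k^2)/H^2\}\le Cn\lambda_k/H^2$. □

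### A.3 Proof of Proposition 3.2 under Assumption A

Fix a closed ball $B$ on which $V$ is bounded. A sublevel set of $V$ containing $B$ is convex and has finite volume, so it is bounded. Hence $V$ grows at least linearly. If $V(x)\le1$, integration over $x+V(x)(B-x)$ gives $1\ge cV(x)^{d-\beta}$, so $\inf V>0$. After multiplying $V$ by a constant, we may assume that $V\ge1+|x|$.

Fix exponents

$$2<p<r<\frac{2\beta}{d+2},$$

and define

$$M_k^p=\frac1k\Big(1+\sum_{j<k}\eta_j(V^p)\Big),\qquad R_k=\frac V{M_k},\qquad z_k=v_kM_k^{-\beta},\qquad u_k=\frac{w_k}{z_k}.$$

Then $M_k\ge1$ and $kM_k^p$ is nondecreasing. In particular, $R_k\le2R_j$ for $j\le k\le2j$. Also,

$$c\rho_k^hR_k^{-\beta}\le u_k\le C\rho_k^hR_k^{-\beta},\tag{6}$$
$$p\log\frac{M_{k+1}}{M_k}\le\frac{\eta_k(R_k^p)-1}{k+1}.\tag{7}$$

**Lemma A.4.**

*(a) We have $q_k(u_k\ge c)\ge c$. Consequently, $\alpha_k\ge c/(1+u_k)$.*

*(b) Let $K$ exceed a sufficiently large constant. If $M_k\ge K$ or $\sup_B\rho_k\ge K$, then there is $t\ge Kz_k$ with $a_k(t)\ge cK^{-h-d}$ and $ta_k(t)\ge cKz_k$.*

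*Proof.* Form a probability measure $\xi$ from $\bar\eta_k$ by replacing its Gaussian component with the uniform law on $B$. On the finite-dimensional space of affine functions, these two components define equivalent $L^2$ norms. The same is then true of $\xi$ and $\bar\eta_k$, uniformly in $k$. Hence $\xi(\rho_k^2)\le C$. The definition of $M_k$ gives $\xi(R_k^2)\le C$. We can thus choose $x$ with $\rho_k(x)+R_k(x)\le C$.

Let $\zeta(y)=\Sigma_k^{-1/2}(y-x)$ and $D(y)=(1+|\zeta(y)|^2+R_k(y)^2)^{1/2}$. For every unit vector $e$, Lemma A.1(a) gives $\xi((e\cdot\zeta)^2)\ge c$, whereas $\xi(D^2)\le C$. Some $y$ therefore satisfies $|e\cdot\zeta(y)|\ge cD(y)$. At the point $x+(y-x)/D(y)$ we have

$$|\zeta|\le1,\qquad|e\cdot\zeta|\ge c,\qquad V\le V(x)+V(y)/D(y)\le CM_k.$$

Choose $d$ such points in turn, each time with $e$ orthogonal to the previous values of $\zeta$. Together with $x$ they span a simplex $T$ of volume at least $cv_k$, on which $\rho_k\le C$ and $V\le CM_k$. Now (6) and (2) give (a).

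For (b), suppose first that $\rho_k(y)\ge K$ for some $y\in B$. Choose $y'$ between $x$ and $y$ with $\rho_k(y')=K$. In standardised coordinates $T$ has bounded diameter and volume at least $c$, so it contains a ball of radius $c$. The convex hull of $T$ and $y'$ therefore has volume at least $cKv_k$. On this hull, $V\le CM_k$ and $\rho_k\le K$. With $t=z_kK^h$, it follows that $\min\{q_k,\pi/t\}\ge cK^{-h}/v_k$ there. Hence $a_k(t)\ge cK^{1-h}$, as required.

Otherwise $\sup_B\rho_k<K$ and $M_k\ge K$. For $y\in B$, the set $y+(T-y)/K$ has volume at least $cK^{-d}v_k$. On it, $V\le CM_k/K$ and $\rho_k\le K$. With $t=z_kK^{h+\beta}$, we obtain $a_k(t)\ge cK^{-h-d}$ and $ta_k(t)\ge cK^{\beta-d}z_k\ge cKz_k$. □

**Lemma A.5.** *Almost surely, $\Lambda_n\le n^{o(1)}$ and $\sum_{k\in J_n}\eta_k(R_k^r)\le n^{1+o(1)}$.*

*Proof.* **Step 1: holding periods.** Almost surely, for all large $k$ and all $j<k$,

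$$I_j=\dots=I_{k-1}=0\quad\Longrightarrow\quad\sum_{l=j}^{k-1}(1-\omega_{l,0})\le3\log k\ \text{ and }\ \sum_{l=j}^{k-1}\alpha_l(X_l)\le3\log k.\tag{8}$$

Indeed, since $se^{1-s}\le1$, the products of the variables $1_{\{I_l=0\}}e^{1-\omega_{l,0}}$ form a supermartingale. So do the products of $1_{\{I_l=0\}}e^{\alpha_l(X_l)}$. Each pair $(j,k)$ thus violates (8) with probability at most $2k^{-3}$, and Borel–Cantelli applies.

Call $X_k$ *old* if no move occurred at any iteration in $[k/2,k)$. For large $k$, (8) shows that an old $X_k$ has mass at least $1/4$ under $\bar\eta_k$. Then $\rho_k(X_k)+R_k(X_k)\le C$. If $X_k$ is not old, it was accepted at an iteration $j\ge k/2$, and

$$\rho_k(X_k)\le C\rho_j(X_{j+1}),\qquad R_k(X_k)\le2R_j(X_{j+1}).\tag{9}$$

Choose $s>0$ with $\nu(1/2-s)>1$. By Borel–Cantelli, $\rho_k(Y_{k,i})\le k^{1/2-s}$ for all $i\ge1$ and all large $k$. Together with the bounds on $\rho_k(X_k)$, this gives $\lambda_k=O(k^{-2s})$.

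**Step 2: small weights.** Let $m=\lceil\log^2k\rceil$. For $k-m<j\le k$, put

$$E_{j,k}=\{u_j(X_j)\ge c_0,\ \Lambda_k-\Lambda_j\le1/m\}.$$

The largest weight is selected with probability at least $1/(N+1)$. Lemma A.4(a) therefore gives $\mathbb P(u_l(X_{l+1})\ge c\mid\mathcal F_l)\ge c$. Also, $u_{l+1}\ge cu_l$ whenever $\lambda_l\le1$, by (6) and Lemma A.1(c). Take $c_0$ small enough. Since $(1-c)^m$ is summable in $k$, Step 1 and Borel–Cantelli show that $\bigcup_jE_{j,k}$ occurs for all large $k$.

On $E_{j,k}$ we have $u_k\ge cu_j$. On the same event, Lemma 2.1 shows that the conditional density of iterations $j,\dots,k-1$ given $\mathcal F_j$ is at most $C$ times their density with the parameter frozen at $\Upsilon_j$. By (1), invariance and induction,

$$P_j^l(x,\cdot)\le\delta_x+\frac{lN}{w_j(x)}\,\pi.$$

Since $\pi(1/w_j)\le1$, this gives $P_j^l(1/u_j)\le(1+lN)/u_j$. Hence $\mathbb E[u_k(X_k)^{-1};E_{j,k}]\le Cm$. Summing over $j$ and $k$, we obtain

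$$\sum_k\frac{k^{-1-\varepsilon}}{u_k(X_k)}<\infty\quad\text{almost surely, for every }\varepsilon>0.\tag{10}$$

**Step 3: new proposals.** Let $\vartheta=r/\beta$, so that $\vartheta<2/(d+2)<\nu/h$. The variables

$$\sum_{i=1}^N\omega_{k,i}R_k(Y_{k,i})^r\qquad\text{and}\qquad1_{\{I_k\ne0\}}R_k(X_{k+1})^r\tag{11}$$

have the same conditional mean given $\mathcal F_k$, where terms of weight zero are omitted. By (1) and (6), this mean is at most

$$C\int_{\{\pi>0\}}q_k(y)\min\Big\{1,\frac{u_k(y)}{u_k(X_k)}\Big\}\Big(\frac{\rho_k(y)^h}{u_k(y)}\Big)^{\vartheta}dy\le\frac{Cq_k(\rho_k^{h\vartheta})}{u_k(X_k)^{\vartheta}}\le C\Big(1+\frac1{u_k(X_k)}\Big).$$

A nonnegative adapted series converges almost surely when the series of its conditional means does. By (10), each variable in (11) therefore has sum at most $n^{1+o(1)}$ over $k\le2n$.

**Step 4: retained states.** It remains to bound $\sum_{k\in J_n}\omega_{k,0}R_k(X_k)^r$. Old states contribute $O(n)$. Indices with $R_k(X_k)^r\le\rho_k(X_k)^2$ contribute at most $\sum_{k\in J_n}\eta_k(\rho_k^2)$. This is at most $Cn\Lambda_{2n}$ for large $n$, because $\lambda_k\to0$.

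At the remaining indices, (6) gives

$$R_k(X_k)^ru_k(X_k)\le C\rho_k(X_k)^{\nu'},\qquad\nu'=\max\{0,\ h+2-2\beta/r\}<\nu.$$

Let $j\ge k/2$ be the iteration at which $X_k$ was accepted. Lemma A.4(a) and (9) yield

$$R_k(X_k)^r\le C\alpha_k(X_k)\big(R_j(X_{j+1})^r+\rho_j(X_{j+1})^{\nu'}\big).$$

By (8), the factors $\alpha_k(X_k)$ belonging to a single $j$ sum to at most $1+3\log(2n)$. Now sum over $j$ with $I_j\ne0$. The first term is controlled by Step 3. The second is controlled by the ordinary strong law, since the variables $\rho_j(Y_{j,i})^{\nu'}$ with $i\ge1$ are i.i.d. and integrable. Altogether,

$$\sum_{k\in J_n}\eta_k(R_k^r)\le n^{1+o(1)}+Cn\Lambda_{2n}.\tag{12}$$

**Step 5: closing the estimate.** The sequence $x_n=\log(nM_n)$ is nondecreasing, and $\Lambda_n\le Cx_n$ by Lemma A.1(d). From (7), (12) and Hölder's inequality,

$$x_{2n}-x_n\le1+\big(n^{o(1)}+Cx_{2n}\big)^{p/r}.$$

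Summing over powers of two gives $x_n\le n^{o(1)}+Cx_n^{p/r}\log n$. Since $p<r$, we conclude that $x_n\le n^{o(1)}$. Both claims follow. □

We now prove the proposition. Fix $0<\varepsilon<1/(10(h+d))$. Call a window in $J_n$ *bad* if its start $j$ satisfies $M_j\ge n^\varepsilon$ or $\sup_B\rho_j\ge n^\varepsilon$.

For a bad window and large $n$, Lemma A.4(b) and (5) give $W_j\ge n^\varepsilon z_j$ and $\pi(S_j)\ge cn^\varepsilon z_j$. The set $\{0<u_j\le n^{\varepsilon/2}\}$ thus lies in $S_j$. Its $\pi$-mass is at most $n^{\varepsilon/2}z_j$. Apply Lemma A.2 to its indicator in bad windows, and to zero in the others. This gives

$$\sum_{k\text{ in bad windows of }J_n}\eta_k(u_{k^\circ}\le n^{\varepsilon/2})=O(n^{1-\varepsilon/2}).$$

If $u_j>n^{\varepsilon/2}$ and $\rho_j\le n^{\varepsilon/(4h)}$, then $R_j\le Cn^{-\varepsilon/(4\beta)}$ by (6). Lemmas A.3 and A.5 therefore show that, for some $\sigma>0$,

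$$\sum_{k\text{ in bad windows of }J_n}\eta_k(R_k>n^{-\sigma})=O(n^{1-\sigma}).\tag{13}$$

By Hölder's inequality and Lemma A.5, the mass counted in (13) contributes $o(n)$ to $\sum_k\eta_k(R_k^p)$. Thus the sum of $\eta_k(R_k^p)$ over all bad windows is $o(n)$. The same inequality shows that the sum over any single window is $o(n)$, uniformly in the window.

Now apply (7). If every window of $J_n$ is bad, then $M_{2n}\le M_n$ for large $n$. Otherwise, summing from the start of the last window that is not bad gives $M_{2n}\le2n^\varepsilon$. Hence $M_n=O(n^\varepsilon)$ along powers of two, and so for all $n$ by monotonicity of $nM_n^p$. As $\varepsilon$ was arbitrary, $M_n\le n^{o(1)}$. This proves the first assertion.

Since $V\ge1$, we now have $R_k>n^{-\sigma}$ everywhere, for $k\in J_n$ and large $n$. Then (13) says that the bad windows contain only $o(n)$ indices. Every late block therefore contains some $j$ with $\sup_B\rho_j<n^\varepsilon$. By Lemma A.1(b), $\sup_B\rho_k\le Cn^\varepsilon$ throughout the next block. Standardisation is affine, so $\rho_k(x)\le C(1+|x|)\sup_B\rho_k$. This proves the second assertion. □

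### A.4 Proof of Proposition 3.2 under Assumption B

**Lemma A.6.** *For any target, almost surely $1/w_k(X_k)=O(e^{C\Lambda_k})$.*

*Proof.* Put $\kappa=N(N+1)+1$ and

$$\Phi_k(x)=\int_{w_k(x)}^\infty t^{-2}\big(a_k(t)+1/k\big)^{-\kappa}dt.$$

Fix $k$ and $x$. Write $w=w_k(x)$, $\bar a=a_k+1/k$, $F(t)=q_k(w_k>t)$ and $\Pi(t)=\pi(w_k\le t)$. The function $\bar a$ is locally Lipschitz and nonincreasing. Almost everywhere,

$$\bar a'=-\Pi/t^2,\qquad(t\bar a)'=F+1/k.$$

Let $X'\sim P_k(x,\cdot)$. For $t<w$, (1) gives $\mathbb P(w_k(X')\le t)\le N\Pi(t)/w$. For $t\ge w$, selection of the largest weight gives $\mathbb P(w_k(X')>t)\ge F(t)/(N+1)$. Therefore

$$P_k\Phi_k(x)-\Phi_k(x)\le\frac Nw\int_0^w(-\bar a')\,\bar a^{-\kappa}dt-\frac1{N+1}\int_w^\infty\frac{(t\bar a)'}{(t\bar a)^2}\,\bar a^{2-\kappa}dt+\frac{\Phi_k(x)}k.$$

The first integral is at most $\bar a(w)^{1-\kappa}/(\kappa-1)$. The second is at least $\bar a(w)^{1-\kappa}/w$, because $\bar a^{2-\kappa}$ is nondecreasing and $t\bar a(t)\to\infty$. By the choice of $\kappa$, we get $P_k\Phi_k\le(1+1/k)\Phi_k$.

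By Lemma A.1(c), both $w_k$ and $a_k+1/k$ change by a factor at most $e^{C\lambda_k}$ in one iteration. Rescaling $t$ and using that $a_k$ is nonincreasing gives $\Phi_{k+1}\le e^{C_1\lambda_k}\Phi_k$. Since $e^{\lambda_k}\ge1+1/k$, the process

$$e^{-(C_1+1)\Lambda_k}\,\Phi_k(X_k)$$

is a nonnegative supermartingale, and hence is almost surely bounded. Finally, $\Phi_k\ge2^{-\kappa}/w_k$. □

Under Assumption B, integration over the ball of radius $(2+|x|)^{-b}$ about $x$ shows that $\pi(x)\le C_r(1+|x|)^{-r}$ for every $r$. Lemma A.1(c) gives $q_k\ge e^{-C\Lambda_k}q_1$. Thus $(1+|y|)^r\le C_re^{C\Lambda_k}/w_k(y)$. Moreover, $\eta_k(1/w_k)\le(N+1)/w_k(X_k)$.

Let $m_n=\bar\eta_n(1+|x|^2)$. For every $r\ge2$, Lemmas A.6 and A.1(d) now give

$$m_n^{r/2}\le\bar\eta_n\big((1+|x|)^r\big)=O\big((nm_n)^{C_2}\big),$$

where $C_2$ does not depend on $r$. Taking $r$ large shows first that $m_n\le n^{o(1)}$, and then, by Hölder's inequality, that every moment of $\bar\eta_n$ is at most $n^{o(1)}$. In particular, $|\mu_n|+\|\Sigma_n\|\le n^{o(1)}$ and $\Lambda_n=O(\log n)$.

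Fix $0<\varepsilon<1/(10h)$ and put $\sigma=\varepsilon/(30bh)$. Call a window in $J_n$ bad if, at its start $j$, the matrix $\Sigma_j$ has an eigenvalue at most $n^{-2\varepsilon}$. For such a window, let $E_j=\{\rho_j\le n^\sigma\}$. Choose $x\in E_j$ with $\pi(x)\ge\frac12\sup_{E_j}\pi$, and put $z=v_j\pi(x)$. For large $n$,

$$|x|\le n^{2\sigma},\qquad\pi(E_j)\le\sup_{E_j}w_j\le zn^{\varepsilon/6}.$$

On the Euclidean ball of radius $n^{-3b\sigma}$ about $x$, we have $\pi\ge e^{-b}\pi(x)$. In standardised coordinates, this ball contains a concentric ellipsoid with one semi-axis $n^{\varepsilon/2}$ and all others $n^{-4b\sigma}$. On that ellipsoid $\rho_j\le Cn^{\varepsilon/2}$. With $t=zn^{h\varepsilon/2}$ we therefore have, for large $n$,

$$a_j(t)\ge cn^{-h\varepsilon/2+\varepsilon/2-4bd\sigma}\ge2n^{-h\varepsilon/2+\varepsilon/3}.$$

By (5), $E_j\subset S_j$ and $\pi(E_j\mid S_j)\le n^{-\varepsilon/6}$.

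Lemma A.2 shows that the sum of $\eta_k(E_{k^\circ})$ over the bad windows is $o(n)$. Lemma A.3 gives the same for $\eta_k(E_{k^\circ}^c)$. Hence every late block contains a window that is not bad. At its start, $\rho_j(y)\le n^{\varepsilon+o(1)}(1+|y|)$ for all $y$. Lemma A.1(b) extends this to the next block, and $\varepsilon$ was arbitrary. □

### A.5 Proof of Theorem 3.1(i)

Under either assumption, $\pi$ is bounded above and is bounded below on some ball. By Proposition 3.2, $\Lambda_n=O(\log n)$ and

$$q_j(x)\ge n^{-o(1)}(1+|x|)^{-h},\qquad j\in J_n.$$

Consequently $a_j(n^{1/20})\ge2n^{-1/10}$ for large $n$, so $W_j\ge n^{1/20}$. With $s=1/(40h)$, the set $S_j$ then contains all states with $|x|\le n^s$. By Markov's inequality,

$$\pi(S_j^c)=O(n^{-s}),\qquad\frac1n\sum_{k\in J_n}\eta_k(S_{k^\circ}^c)=O(n^{-s}).$$

Let $|f|\le C(1+|x|^2)$. The truncation $\tilde f=f1_{\{|x|\le n^{s/4}\}}$ is bounded by $Cn^{s/2}$. Applying Lemma A.2 to $\tilde f1_{S_j}/(Cn^{s/2})$ gives

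$$\max_{m\in J_n}\Big|\sum_{k=n}^m\big(\eta_k(\tilde f)-\pi(\tilde f)\big)\Big|=O(n^{1-s/2}).$$

By Proposition 3.2, $\sum_{k\in J_n}\eta_k(|f-\tilde f|)\le n^{1-(p-2)s/4+o(1)}$. Also $\pi(\tilde f)\to\pi(f)$. Summing over blocks proves

$$\hat\mu_n^{(f)}\to\pi(f)\quad\text{almost surely whenever }|f|\le C(1+|x|^2).\tag{14}$$

Thus $\mu_n\to\mu_*$ and $\operatorname{Cov}(\bar\eta_n)\to\Sigma_*$. Since $\sum_{k<n}A_k\le n\Sigma_n=O(n)$, the right side of (4) is $O(\log n)$. Hence $\Sigma_n\to\Sigma_*$, which is positive definite because $\pi$ has a density. □

### A.6 Proof of Theorem 3.1(ii)

From now on, $P,q,w$ denote $P_*,q_*,w_*$. We show that for every real-valued integrable $f\ge0$, almost surely,

$$\limsup_n\frac1n\sum_{k\le n}\big(f(X_k)+\eta_k(f)\big)\le C\pi(f),\tag{15}$$

with $C$ independent of $f$.

**Localisation.** Choose $W\ge1$ such that $S=\{0<w\le W\}$ has $\pi(S)\ge1/2$. Whenever $1/2\le q_\Upsilon/q\le2$, (2) gives

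$$\alpha_\Upsilon\ge c/(1+w),\qquad P_\Upsilon(x,\cdot)\ge\epsilon\,\pi(\cdot\mid S)\quad(x\in S),$$

for a fixed $\epsilon\in(0,1)$. The map $\Upsilon\mapsto\log q_\Upsilon(x)$ is locally Lipschitz, uniformly in $x$. There is therefore a neighbourhood $\mathcal K$ of $\Upsilon_*$ on which $1/2\le q_\Upsilon/q\le2$ and $P_\Upsilon\le(1+\epsilon/2)P$.

For each $m$, modify the algorithm from time $m$ onwards by using $\Upsilon_*$ whenever $\Upsilon_k\notin\mathcal K$. By (i), almost surely one of these countably many processes coincides with the original. After conditioning on $\mathcal F_m$ and relabelling time, we may assume that the process starts at a fixed state $x_0$ and uses predictable parameters in $\mathcal K$.

**A common drift function.** On $S$, the nonnegative kernel

$$T=(1+\epsilon/2)P|_{S\times S}-\epsilon\,\pi(\cdot\mid S)$$

satisfies $T1\le1-\epsilon/2$ and $\pi|_ST\le(1-\epsilon/2)\pi|_S$. Hence $F=\sum_{i\ge0}T^if$ satisfies $\pi(F1_S)\le2\pi(f)/\epsilon$. It is finite at every $x\in S$, as one sees by applying to its partial sums the bound

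$$T(x,\cdot)\le(1-\epsilon/2)\delta_x+2N\pi|_S/w(x).$$

Set $\Psi=F$ on $S$ and $\Psi=C_3fw$ off $S$, with $C_3$ so large that $C_3w\alpha_\Upsilon\ge1$ off $S$. Then

$$P_\Upsilon\Psi\le\Psi-f+C\pi(f)\qquad(\Upsilon\in\mathcal K).\tag{16}$$

To check this, note that moves into $S^c$ contribute at most $Nq_\Upsilon(C_3fw)\le C\pi(f)$, by (1). For $x\in S$, the remaining contribution is at most $TF(x)+\epsilon\pi(F\mid S)$, and $TF=F-f$. For $x\notin S$, staying contributes at most $\Psi(x)-f(x)$, and moves into $S$ contribute at most $C\pi(F1_S)$.

**Occupation bound.** Applying (16) with $1/w$ in place of $f$ gives $\sum_{k\le n}\mathbb E[1/w(X_k)]\le C_{x_0}n$. By (1), the expected number of moves into $dy$ up to time $n$ is then at most $C_{x_0}n\min\{q(y),\pi(y)\}\,dy$. Each such move is followed by a stay of mean length at most $C(1+w(y))$. Therefore

$$\sum_{k\le n}\mathbb P(X_k\in\cdot)\le C_{x_0}n\,(\pi+\delta_{x_0}).$$

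Let $\Gamma$ be the finite measure describing one iteration with parameter $\Upsilon_*$, started from $\pi+\delta_{x_0}$. By Lemma 2.1, the laws of the first $n$ iterations sum to at most $C_{x_0}n\Gamma$.

**Truncation.** Suppose that $\xi_k\ge0$ is $\mathcal F_{k+1}$-measurable and is bounded by a fixed $\Gamma$-integrable function $\varphi$ of iteration $k$. Both $n\Gamma(\varphi>n)$ and $n^{-1}\Gamma(\min\{\varphi,n\}^2)$ are summable over powers of two. By Chebyshev's inequality and Borel–Cantelli, almost surely along these $n$,

$$\max_{k\le n}\xi_k\le n\ \text{ eventually},\qquad\sum_{k\le n}\big(\xi_k-\mathbb E[\xi_k1_{\{\xi_k\le n\}}\mid\mathcal F_k]\big)=o(n).\tag{17}$$

This applies to $\Psi(X_{k+1})1_{\{I_k\ne0\}}$ and to $\Psi(X_k)1_{\{I_k\ne0\}}$. Indeed, $P\Psi(x_0)<\infty$, and by reversibility both variables have stationary mean

$$\pi(\alpha_*\Psi)\le\pi\big(\min\{1,N/w\}\Psi\big)<\infty.$$

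The first application shows that $\max_{k\le n}\Psi(X_k)\le n$ eventually. The truncation in (17) then has no effect in the second. Subtracting the two sums gives

$$\Psi(X_{n+1})-\Psi(x_0)\le\sum_{k\le n}(P_k\Psi-\Psi)(X_k)+o(n).$$

By (16), $\sum_{k\le n}f(X_k)\le Cn\pi(f)+o(n)$.

Statement (17) also applies to $\eta_k(f)$, which is at most four times the corresponding average with weights $w$. Hence $\sum_{k\le n}\eta_k(f)\le2\sum_{k\le n}Pf(X_k)+o(n)$. Applying the preceding bound to $Pf$ proves (15) along powers of two. Monotonicity extends it to all $n$, at the cost of a factor two.

For general integrable $f$, apply (14) to $f1_{\{|f|\le L\}}$ and (15) to $|f|1_{\{|f|>L\}}$, and let $L\to\infty$. This proves the strong law. Asymptotic unbiasedness for bounded $f$ follows by dominated convergence. □

For bounded $f$, the variables $f(X_{k+1})-\eta_k(f)$ are bounded martingale differences. The same truncation argument therefore also gives

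$$\frac1n\sum_{k\le n}f(X_k)\to\pi(f)\quad\text{almost surely for every real-valued integrable }f.\tag{18}$$

### A.7 Proof of Theorem 3.1(iii)

Assume that $\pi(f)=0$. By (2), $P(x,\cdot)\ge\epsilon\pi$ with $\epsilon=N/(2W_*+N-1)$. On a sufficiently small closed ball $\mathcal K$ about $\Upsilon_*$,

$$0\le Q_\Upsilon:=P_\Upsilon-\tfrac\epsilon2\pi\le Q:=(1+\tfrac\epsilon4)P-\tfrac\epsilon2\pi.$$

The kernel $Q/(1-\epsilon/4)$ is Markov and preserves $\pi$. Thus

$$G=\sum_{i\ge0}Q^i|f|\qquad\text{and}\qquad G'=\sum_{i\ge0}Q^iPG$$

belong to $L^2(\pi)$. They are finite at every state, by the argument used for $F$ above.

Let $g_\Upsilon=\sum_{i\ge1}Q_\Upsilon^if=\sum_{i\ge1}P_\Upsilon^if$, so that $g_\Upsilon-P_\Upsilon g_\Upsilon=P_\Upsilon f$. On $\mathcal K$, Lemma 2.1 gives $|(P_\Upsilon-P_{\Upsilon'})\phi|\le C|\Upsilon-\Upsilon'|\,P|\phi|$. The resolvent identity then yields

$$|g_\Upsilon|\le G,\qquad|g_\Upsilon-g_{\Upsilon'}|\le C|\Upsilon-\Upsilon'|\,G'.\tag{19}$$

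Let $\eta_k^*$ be $\eta_k$ recomputed with the weights $w$, and put

$$H_k=\eta_k^*(|f|)+(G+G')(X_k)+(G+G')(X_{k+1}).$$

This is a fixed function of iteration $k$. Let $\psi(x)$ be its second moment for one iteration from $x$ with parameter $\Upsilon_*$. Then $\psi$ is finite and $\pi$-integrable. Define

$$D_k=\eta_k(f)+g_k(X_{k+1})-g_k(X_k)$$

if $\Upsilon_k\in\mathcal K$ and $\psi(X_k)\le k$, and $D_k=0$ otherwise. These are square-integrable martingale differences. By (i) and (18), the second case occurs only finitely often. Hence (19) gives

$$\Big|\sum_{k\le n}\big(\eta_k(f)-D_k\big)\Big|\le O(1)+G(X_{n+1})+C\sum_{k<n}|\Upsilon_{k+1}-\Upsilon_k|\,G'(X_{k+1}).$$

By (18), $(G+G')(X_k)=o(\sqrt k)$. By the parameter recursion and (14), $\sum_{k\in J_n}|\Upsilon_{k+1}-\Upsilon_k|=O(1)$. The right side above is therefore $o(\sqrt n)$.

Let $D_k^*=\eta_k^*(f)+g_*(X_{k+1})-g_*(X_k)$. For all large $k$,

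$$|D_k|\le CH_k,\qquad|D_k-D_k^*|\le C|\Upsilon_k-\Upsilon_*|\,H_k.$$

The conditional law of iteration $k$ has density $1+O(|\Upsilon_k-\Upsilon_*|)$ with respect to the law with parameter $\Upsilon_*$. By (i) and (18),

$$\frac1n\sum_{k\le n}\mathbb E[D_k^2\mid\mathcal F_k]\to\sigma^2:=\mathbb E_\pi[(D^*)^2],$$

where $\mathbb E_\pi$ refers to one stationary iteration with parameter $\Upsilon_*$. Likewise, for every $L$,

$$\limsup_n\frac1n\sum_{k\le n}\mathbb E\big[D_k^21_{\{|D_k|>L\}}\mid\mathcal F_k\big]\le C\,\mathbb E_\pi\big[H^21_{\{CH>L\}}\big].$$

Letting $L\to\infty$ gives the conditional Lindeberg condition. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), this condition and the convergence of the conditional variances imply $n^{-1/2}\sum_{k\le n}D_k\Rightarrow\mathcal N(0,\sigma^2)$. The same decomposition applies to the non-adaptive sampler at $\Upsilon_*$ and gives the same variance.

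It remains to compute $\sigma^2$. In stationarity, $(Y_0,\dots,Y_N)$ has density $w(y_0)\prod_iq(y_i)$. Symmetrising this density shows that, for $\phi\in L^2(\pi)$,

$$\mathbb E_\pi[\eta(f)\eta(\phi)]=\mathbb E_\pi[f(Y_0)\eta(\phi)]=\pi(fP\phi).$$

The variable $\eta(f)+g_*(Y_I)$ has conditional mean $g_*(Y_0)$ given $Y_0$, and both $Y_0$ and $Y_I$ have law $\pi$. Therefore

$$\sigma^2=\mathbb E_\pi[\eta(f)^2]+2\,\mathbb E_\pi[\eta(f)\eta(g_*)]=\pi(fPf)+2\sum_{j\ge2}\pi(fP^jf).$$

Finally, $P\ge\epsilon\pi$ implies that $P$ has norm at most $1-\epsilon$ on centred functions in $L^2(\pi)$. Hence

$$\sigma^2\le\frac{2(1-\epsilon)}\epsilon\,\pi(f^2)=\frac{2(2W_*-1)}N\,\pi(f^2)\le\frac{4W_*}N\,\pi(f^2).\qquad\square$$
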